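# Matching Bandits with Learned Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matching bandits in which the features of users and items must themselves be learned. In each of $T$ rounds, a learner matches $M$ users injectively to $N\ge M$ items and observes one reward per pair. The mean reward is an unknown $[0,1]$-valued function from a known class $\mathcal F$ with $\log|\mathcal F|\le H$, and the noise is jointly $\sigma$-sub-Gaussian with $\sigma\ge1$. We introduce the *exclusivity dimension*: the size of the largest market in which prices make each user prefer a different item by a given margin. For $M\ge8$ and $H\ge\log(MN)$, we determine the minimax expected regret, up to logarithmic factors, under every scale-by-scale bound of at least $3$ on this dimension. In the same range, the minimax regret for inner products of unknown $r$-dimensional embeddings, $r\ge2$, is

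$$\widetilde\Theta\Big(M\min\{T,H\}+\min\big\{MT,\ (r\sigma^2MNHT^2)^{1/3},\ \sigma\sqrt{MNHT}\big\}\Big).$$

Finally, we characterize the scoring rules for which arbitrary embeddings can be learned in balanced markets. Regret $\varepsilon MT+C_\varepsilon(M+\sigma^2)\log|\mathcal F|$ is attainable for every $\varepsilon>0$, uniformly over market sizes and noise levels, if and only if the exclusivity dimension is finite at every scale.

## 1 Introduction

A matching platform usually scores a pair in two steps. It maps the user and the item to embeddings, and it combines the embeddings through a scoring rule such as an inner product. Cho and Oh [8] analyze the case where both feature maps are known and only a bilinear interaction is learned. They obtain regret $\widetilde{\mathcal O}(d_2\sqrt{d_1MT}+Md_1d_2)$ with a design that covers the span of the item features. When the embeddings are learned from the same feedback, this span is unknown.

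General function approximation removes the need for known features, but it charges for every user–item pair. The algorithm of Qin and Zhang [17] has regret $\widetilde{\mathcal O}(M\sqrt{NT\log|\mathcal F|})$ on matchings, so its guarantee per user worsens as the market grows. For a single user, some such charge is unavoidable, because even a one-dimensional unknown embedding can hide the only good item among $N$ candidates. We ask which reward models let a matching market escape this search cost, and what the optimal regret then is.

There is a reason to expect an escape. One hidden item can serve only one user. For many users to benefit from hidden items, each must want a different one, and many reward models cannot express such preferences. Two difficulties stand between this observation and a regret bound. The optimal matching occupies only $M$ of the $MN$ pairs, so small average prediction error need not control its value. In addition, the $M$ observations of a round arrive together, and the matching constraint can correlate the explored pairs strongly.

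We address the first difficulty by proving that the optimal matching can be spread over many items per user, at a loss controlled by the exclusivity dimension. We address the second with a rounding procedure that gives up a little reward to weaken the correlations. Our contributions are as follows. All of them assume realizability and jointly sub-Gaussian noise.

- **Minimax regret from a combinatorial dimension.** For every non-increasing bound $k(\cdot)\ge3$ on the exclusivity dimension, we determine the minimax regret up to logarithmic factors when $M\ge8$ and $H\ge\log(MN)$ (Theorem 9). The upper bound covers monotone, binary and Lipschitz reward models with unknown embeddings.
- **Sharp rates for two-tower models.** For every rank $r\ge2$, in the same range, we determine the joint dependence on $r,\sigma,M,N,T$ and $H$. When $M=N$ and $\sigma=1$, the regret per user is $\mathcal O(H+(rHT^2/M)^{1/3})$. For any fixed horizon, this falls to $\mathcal O(H)$ as the market grows.
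- **A dichotomy for every scoring rule.** In balanced markets, finite dimension gives a learning cost logarithmic in $|\mathcal F|$. Infinite dimension forces a cost linear in $|\mathcal F|$ in sufficiently large and noisy markets (Theorem 11).

## 2 Related Work

**Matching bandits.** Our protocol and noise condition follow Cho and Oh [8]. Sentenac et al. [18] and Tang et al. [19] exploit a low-rank reward matrix over a fixed population, and Croissant [9] studies bandit optimal transport with an unknown cost. We allow new users and items in every round, with arbitrary classes of embeddings.

**General function approximation and smoothing.** Reductions from bandits to regression through log-barrier designs are developed in [10, 11] and extended to semi-bandits in [17, 21]. The semi-bandit results permit arbitrarily dependent bounded rewards within a round, which our noise condition does not. Smoothed regret [15, 23] avoids dependence on the number of actions by weakening the benchmark. Our capped design combines these two ideas. The new step is to recover the unsmoothed benchmark without a known metric on items.

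**Optimal transport and dimensions.** Transport plans with bounded density are studied by Korman and McCann [14]. Hundrieser et al. [12] control empirical transport costs through the metric entropy of dual potentials. The exclusivity dimension also concerns dual potentials, and it is scale-sensitive in the manner of the fat-shattering dimension [2, 13]. Our low-rank bound uses the duality of nuclear and operator norms, as Xi et al. [20] do for offline evaluation.

**Dependent rounding.** Cutting alternating paths to obtain concentration at a small loss goes back to Arora et al. [3]; see also [4, 7]. We prove a variant in which each edge has its own loss tolerance. Our estimation argument is the standard analysis of exponential weights [22], and our lower bounds repeat independent instances as in [1].

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. Matrix entries are indexed by pairs $e=(i,j)$, and $\langle\mathbf A,\mathbf B\rangle=\sum_eA_eB_e$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. The letters $c,C$ denote positive numerical constants.

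### 3.2 Problem Formulation

**Model.** Round $t$ begins with contexts $x_{t,1},\dots,x_{t,M}\in\mathcal X$ and $y_{t,1},\dots,y_{t,N}\in\mathcal Y$, where $N\ge M$. The sets $\mathcal X,\mathcal Y$ are arbitrary, and the contexts may depend on the past. The learner chooses an injection $\pi_t:[M]\to[N]$ and observes

$$o_{t,i}=f^\star(x_{t,i},y_{t,\pi_t(i)})+\eta_{t,i},\qquad i\in[M].$$

An item with capacity larger than one is represented by several copies, so $N$ is the total capacity.

**Objective.** Let $\mathbf R^f_t$ have entries $f(x_{t,i},y_{t,j})$, let $\mathbf R_t=\mathbf R_t^{f^\star}$, and let $\mathbf X_\pi$ be the incidence matrix of $\pi$. With $\mathrm{OPT}(\mathbf R)=\max_\pi\langle\mathbf R,\mathbf X_\pi\rangle$, the regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[\mathrm{OPT}(\mathbf R_t)-\langle\mathbf R_t,\mathbf X_{\pi_t}\rangle\big].$$

**Fractional matchings.** Let $\mathcal M$ be the set of nonnegative $M\times N$ matrices whose row and column sums are at most one. For an integer $m\ge1$, define

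$$\mathcal M_m=\{\mathbf P\in\mathcal M:P_e\le1/m\text{ for all }e\},\qquad \mathrm{OPT}_m(\mathbf R)=\max_{\mathbf P\in\mathcal M_m}\langle\mathbf R,\mathbf P\rangle.$$

The vertices of $\mathcal M$ are partial matchings, and each extends to an injection. Hence $\mathrm{OPT}_1=\mathrm{OPT}$ on nonnegative matrices.

**Embeddings.** A *scoring rule* is a function $K:\mathcal U\times\mathcal V\to[0,1]$. A *$K$-class* is a finite class of functions of the form $K(\phi(x),\psi(y))$, with arbitrary maps $\phi,\psi$. A function has *rank at most $r$* if it equals $\phi(x)^\top\psi(y)$ for some maps into $\mathbb R^r$.

### 3.3 Assumptions

Let $\mathcal H_t$ contain the past and the contexts of round $t$, and let $\mathcal G_t$ also contain $\pi_t$.

**Assumption 1 (Realizability).** *The learner knows a finite class $\mathcal F$ of $[0,1]$-valued functions with $f^\star\in\mathcal F$, and a number $H>0$ with $\log|\mathcal F|\le H$.*

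**Assumption 2 (Noise).** *For a known $\sigma\ge1$ and every $\mathcal G_t$-measurable $\mathbf u\in\mathbb R^M$,*

$$\mathbb E[\exp(\mathbf u^\top\boldsymbol\eta_t)\mid\mathcal G_t]\le\exp(\sigma^2\|\mathbf u\|_2^2/2).$$

Assumption 2 holds for conditionally independent $\sigma$-sub-Gaussian noise, and under the within-round martingale condition of [8].

### 3.4 Exclusivity Dimension

**Definition 3.** Pairs $(x_1,y_1),\dots,(x_n,y_n)$ are *$\varepsilon$-exclusive* for $f$ if there are prices $p_1,\dots,p_n\in\mathbb R$ such that

$$f(x_a,y_a)-p_a\ \ge\ f(x_a,y_b)-p_b+\varepsilon\qquad\text{for all }a\ne b.$$

The *exclusivity dimension* $\mathrm{ex}_f(\varepsilon)$ is the supremum of such $n$.

For $a\ne b$, the definition gives

$$f(x_a,y_a)+f(x_b,y_b)-f(x_a,y_b)-f(x_b,y_a)\ge2\varepsilon,\qquad |p_a-p_b|\le1-\varepsilon.\tag{1}$$

Every member $f$ of a $K$-class satisfies $\mathrm{ex}_f\le\mathrm{ex}_K$, however complicated its embeddings are.

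**Proposition 4 (Examples).** *Let $\varepsilon\in(0,1]$.*

*(a) If $f(x,y)=K(x,\psi(y))$, where $\psi$ is real-valued and each $K(x,\cdot)$ is nondecreasing, then $\mathrm{ex}_f(\varepsilon)\le1/\varepsilon$.*

*(b) If $f$ is $\{0,1\}$-valued and its bipartite graph has no induced matching with more than $s\ge1$ edges, then $\mathrm{ex}_f(\varepsilon)\le s/\varepsilon$.*

*(c) If $f(x,y)=K(x,\psi(y))$, where $\psi(y)\in[0,1]^d$ and each $K(x,\cdot)$ is $1$-Lipschitz in $\ell_\infty$, then $\mathrm{ex}_f(\varepsilon)\le(2/\varepsilon)^d$.*

*Proof.* By (1), the prices lie in an interval of length $1-\varepsilon$. In (a), $\psi(y_a)\le\psi(y_b)$ forces $p_b\ge p_a+\varepsilon$, so the prices are $\varepsilon$-separated. In (b), cover the prices by $\lfloor1/\varepsilon\rfloor$ half-open intervals of length $\varepsilon$. Distinct indices in one interval satisfy $f(x_a,y_a)>f(x_a,y_b)$, so they form an induced matching. In (c), (1) shows that the points $\psi(y_a)$ are $\varepsilon$-separated. ∎

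## 4 Algorithm

SPREADMATCH (Algorithm 1) maintains exponential weights $\nu_t$ on $\mathcal F$ and predicts $\widehat{\mathbf R}_t=\sum_f\nu_t(f)\mathbf R^f_t$. It converts the prediction into a fractional design and then rounds that design.

**Designs.** Let $\theta>0$ be an exploration parameter. The *capped design* with spread $m$ is

$$\mathbf P_t=\operatorname*{argmax}_{\mathbf P\in\mathcal M_m}\Big\{\langle\widehat{\mathbf R}_t,\mathbf P\rangle+\theta\sum_e\log P_e\Big\}.\tag{2}$$

The maximizer exists and is positive, because $\mathcal M_m$ is compact and contains a positive matrix. For low-rank classes and $\theta\le1/N$, we also use the *uniform design*

$$\mathbf P_t=(1-N\theta)\mathbf X_{\widehat\pi_t}+\theta\mathbf 1\mathbf 1^\top\in\mathcal M,\tag{3}$$

where $\widehat\pi_t$ is an optimal matching for $\widehat{\mathbf R}_t$.

**Rounding.** Sampling with exactly the marginals $\mathbf P_t$ can waste information. If $\mathbf P_t$ mixes two matchings whose union is one long cycle, all pairs must switch together, and the informative observations may then fall into very few rounds. We therefore allow a small loss in each marginal.

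**Lemma 5 (Weighted rounding).** *Let $\mathbf P\in\mathcal M$ have positive entries, and let $w_e\in(0,1]$. There is a random partial matching $\mathbf X$ such that $(1-w_e/2)P_e\le\mathbb EX_e\le P_e$ for every $e$, and*

$$\mathbb E\langle\mathbf D,\mathbf X\rangle^2\le\langle\mathbf D,\mathbf P\rangle^2+96\langle\mathbf D,\mathbf P\rangle$$

*for every matrix $\mathbf D$ with $0\le D_e\le w_e$.*

---

**Algorithm 1** SPREADMATCH

**Require:** class $\mathcal F$, noise level $\sigma$, parameter $\theta$, and a choice of design (2) or (3).

Let $\nu_1$ be uniform on $\mathcal F$. For $t=1,\dots,T$:

1. Observe the contexts and compute $\widehat{\mathbf R}_t$ and $\mathbf P_t$.
2. Draw $\mathbf X_t$ by Lemma 5 with $w_e=\min\{1,\theta/P_{t,e}\}$.
3. Extend $\mathbf X_t$ to an injection $\pi_t$, play it, and observe $o_{t,1},\dots,o_{t,M}$.
4. Set $\nu_{t+1}(f)\propto\nu_t(f)\exp\big(-\frac1{4\sigma^2}\sum_i(o_{t,i}-f(x_{t,i},y_{t,\pi_t(i)}))^2\big)$.

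---

**Computational aspects.** Problem (2) is a concave program in $MN$ variables, and the rounding takes $\mathcal O(MN)$ time per bit of precision. Maintaining $\nu_t$ takes time linear in $|\mathcal F|$. For low-rank classes with i.i.d. arrivals, one least-squares fit suffices (Proposition 12).

## 5 Regret Analysis

### 5.1 Regret Upper Bound

**Setup.** Define $G(1)=0$ and

$$G(m)=\int_0^1\min\{M,\,2m\,\mathrm{ex}_{f^\star}(\varepsilon)\}\,d\varepsilon\quad(m\ge2),\qquad B(m)=\sigma\sqrt{\frac{MNHT}{m}}\quad(m\ge1).$$

**Theorem 6 (Regret upper bound).** *Let Assumptions 1 and 2 hold.*

*(a) For every integer $m\ge1$, the capped design with $\theta=\sigma\sqrt{H/(mMNT)}$ gives*

$$\mathbb E\,\mathrm{Reg}(T)\le T\,G(m)+C\,B(m)+CMH.$$

*(b) Suppose every member of $\mathcal F$ has rank at most $r$. The uniform design with $\theta=\min\{1/N,\,(r\sigma^2H/(M^2N^2T))^{1/3}\}$ gives*

$$\mathbb E\,\mathrm{Reg}(T)\le C(r\sigma^2MNHT^2)^{1/3}+CMH.$$

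Part (a) involves only the dimension of $f^\star$. The other members of $\mathcal F$ are unrestricted.

**Proof overview.** The first ingredient bounds the cost of spreading each user over $m$ items.

**Lemma 7 (Spreading).** *In every round, $\mathrm{OPT}(\mathbf R_t)-\mathrm{OPT}_m(\mathbf R_t)\le G(m)$.*

The proof uses the dual prices of the capped problem. At these prices, each user has at most $m$ items with positive surplus. If spreading is expensive, many pairs of the optimal matching have large surplus, and Turán's theorem extracts a large exclusive family from them.

The second ingredient measures progress through truncated prediction errors. Set

$$\mathbf E^f_t=\mathbf R_t-\mathbf R^f_t,\qquad S^f_t=\sum_e\min\{P_{t,e}(E^f_{t,e})^2,\theta\},\qquad u_t=\sum_f\nu_t(f)\min\{1,S^f_t/\sigma^2\}.$$

**Lemma 8 (Information).** *With either design, $\mathbb E\sum_{t=1}^Tu_t\le420H$.*

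The optimality condition of (2) then gives

$$\mathrm{OPT}_m(\mathbf R_t)-\langle\mathbf R_t,\mathbf P_t\rangle\le2MN\theta+2\Big(M+\frac{\sigma^2}{m\theta}\Big)u_t.\tag{4}$$

The cap thus divides the noise-dependent cost of information by $m$. Part (b) uses instead that every matching has operator norm one. Complete proofs are in Appendices A and B.

### 5.2 Regret Lower Bound and Minimax Rates

For a family of reward functions, define the minimax regret as

$$\sup_{\mathcal F}\ \inf_{\mathsf{Alg}}\ \sup_{\mathcal I}\ \mathbb E\,\mathrm{Reg}(T).$$

Here $\mathcal F$ ranges over classes in the family with $\log|\mathcal F|\le H$, on arbitrary context spaces, and $\mathcal I$ ranges over instances satisfying Assumptions 1 and 2. Write $\mathfrak R_k$ for the family with $\mathrm{ex}_f\le k$ on $(0,1]$, and $\mathfrak R_r^{\rm rank}$ for the family of rank at most $r$. Let

$$A(m)=T\sup_{0<\varepsilon\le1}\varepsilon\min\{M,\,m\,k(\varepsilon)\},\qquad\Psi_k=M\min\{T,H\}+\max_{m\in[M]}\min\{A(m),B(m)\}.$$

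**Theorem 9 (Minimax regret).** *Suppose $8\le M\le N$, $T\ge1$, $\sigma\ge1$ and $H\ge\log(MN)$.*

*(a) For every non-increasing $k:(0,1]\to[3,\infty]$,*

$$\frac{c\,\Psi_k}{\sqrt{\log(MN)}}\le\mathfrak R_k\le C\,\Psi_k\log M.$$

*(b) For every integer $r\ge2$,*

$$\frac{c\,\Phi_r}{\sqrt{\log(MN)}}\le\mathfrak R^{\rm rank}_r\le C\,\Phi_r,$$

*where*

$$\Phi_r=M\min\{T,H\}+\min\big\{MT,\ (r\sigma^2MNHT^2)^{1/3},\ \sigma\sqrt{MNHT}\big\}.$$

*The lower bounds use deterministic contexts and independent Gaussian noise.*

**Proof sketch.** We hide a niche of $q$ profitable blocks of size $m\times m$ and height $\varepsilon$. Ignoring the niche costs order $\varepsilon qm$ per round. Searching for it requires giving up a safe reward, and a probe lands in the niche with probability of order $qm^2/(MN)$. Balancing these costs yields $\min\{A(m),B(m)\}$. Details are in Appendix C.

Part (b) is not a special case of part (a). The rule $(1+u^\top v)/2$ on unit vectors in $\mathbb R^r$ has exclusivity dimension $e^{\Omega(r)}$ at scale $1/4$, as a spherical code with zero prices shows. Its regret nevertheless depends on $r$ only through $r^{1/3}$.

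**Corollary 10.** *Under Assumptions 1 and 2, the following expected regret bounds are attainable.*

| Reward model | Regret, up to logarithmic factors |
|---|---|
| Monotone, as in Proposition 4(a) | $MH+(\sigma^2MNHT^2)^{1/3}$ |
| Binary, as in Proposition 4(b) | $MH+(s\sigma^2MNHT^2)^{1/3}$ |
| Lipschitz, as in Proposition 4(c) | $MH+MT\big(\sigma^2NH/(M^2T)\big)^{1/(d+2)}$ |

*For the bilinear model $\mathbf x^\top\boldsymbol\Theta^\star\mathbf y$ of [8], suppose $\|\mathbf x\|_2,\|\mathbf y\|_2,\|\boldsymbol\Theta^\star\|_{\rm F}\le1$, $\operatorname{rank}\boldsymbol\Theta^\star\le r$, $M=N$ and $\sigma=1$. With $d=d_1+d_2$, regret $\widetilde{\mathcal O}(Mrd+(r^2d)^{1/3}(MT)^{2/3})$ is attainable.*

For $r\le M$, the last bound is $o(MT)$ once $T\gg rd$, up to logarithms. The bound of [8], which does not use rank, requires $T\gg d_1d_2$.

### 5.3 Which Scoring Rules Are Learnable

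Theorem 9(a) describes the hardest model with a given dimension bound. The next result applies to each individual scoring rule.

**Theorem 11 (Dichotomy).** *Let $K$ be a scoring rule, let $M=N$, and let Assumptions 1 and 2 hold.*

*(a) If $\mathrm{ex}_K$ is finite at every scale, then for every $\varepsilon\in(0,1]$ and every $K$-class, some algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\le\varepsilon MT+C\Big(M+\frac{\sigma^2\,\mathrm{ex}_K(\varepsilon/4)}{\varepsilon^2}\Big)\log|\mathcal F|.$$

*(b) Suppose $\mathrm{ex}_K(\varepsilon_0)=\infty$ for some $\varepsilon_0>0$. Let $L\ge8$ be an integer, let $2^L$ divide $M$, and let $T\le\sigma^2L/(32M)$. There is a $K$-class of size $L$ on which every algorithm has worst-case expected regret at least $\varepsilon_0MT/8$.*

*Consequently, $\mathrm{ex}_K$ is finite at every scale if and only if, for every $\varepsilon>0$, there is $C_\varepsilon$ such that regret $\varepsilon MT+C_\varepsilon(M+\sigma^2)\log|\mathcal F|$ is attainable for all $M,T,\sigma$ and all $K$-classes.*

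**Proof sketch.** Part (a) follows from Theorem 6. For (b), Ramsey's theorem reduces a large exclusive family to an ordered pattern with three values. Order comparisons can support binary search, so hiding a single permutation need not be hard. We instead build $L$ embeddings that depart from a reference order on disjoint sets of pairs. See Appendix D.

## 6 Limitations

The results concern expected regret under realizability, and the general algorithm enumerates $\mathcal F$. We report no experiments. The term $M\min\{T,H\}$ is necessary for arbitrary contexts, but Proposition 12 shows that it can be avoided for low-rank classes with i.i.d. arrivals. We do not determine the minimax rate in that setting, or for rank one.

The converse in Theorem 11 uses a noise variance that grows with the market. It characterizes guarantees that are uniform in $\sigma$, and we make no claim of necessity at a fixed noise level.

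## 7 Conclusion

Capacity constraints can do the work of known features. Unless the reward model lets many users demand different items, the optimal matching can be spread out, and a spread matching can be learned without searching every pair. The exclusivity dimension quantifies this effect, and low rank gives a further improvement. In both cases the rates depend on the ratio $N/M$, so the benefit fades when capacity is plentiful. Natural next steps are oracle-efficient algorithms for arbitrary contexts and a dichotomy at fixed noise level.

# Appendix

## A Spreading and Rounding

### A.1 Proof of Lemma 7

The case $m=1$ is immediate, so let $m\ge2$ and write $\mathbf R=\mathbf R_t$. By linear programming duality, there are $a_i,p_j\ge0$ such that

$$\mathrm{OPT}_m(\mathbf R)=\sum_ia_i+\sum_jp_j+\frac1m\sum_{i,j}s_{ij},\qquad s_{ij}=(R_{ij}-a_i-p_j)_+\in[0,1].$$

By complementary slackness, an optimal $\mathbf P\in\mathcal M_m$ has $P_{ij}=1/m$ whenever $s_{ij}>0$. Each row of $(s_{ij})$ therefore has at most $m$ positive entries.

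Let $\pi$ be an optimal matching and let $I_\varepsilon=\{i:s_{i,\pi(i)}\ge\varepsilon\}$. Then

$$\mathrm{OPT}(\mathbf R)\le\sum_ia_i+\sum_jp_j+\sum_is_{i,\pi(i)}\le\mathrm{OPT}_m(\mathbf R)+\int_0^1|I_\varepsilon|\,d\varepsilon.$$

Fix $\varepsilon>0$. Join distinct $i,i'\in I_\varepsilon$ if $s_{i,\pi(i')}>0$ or $s_{i',\pi(i)}>0$. This graph has at most $(m-1)|I_\varepsilon|$ edges. By Turán's theorem [5], a graph with $n$ vertices and average degree $\bar d$ has an independent set of size at least $n/(\bar d+1)$. So there is an independent set of size at least $|I_\varepsilon|/(2m)$. Any two distinct members $i,i'$ of it satisfy

$$R_{i,\pi(i)}-p_{\pi(i)}\ge a_i+\varepsilon\ge R_{i,\pi(i')}-p_{\pi(i')}+\varepsilon.$$

The corresponding pairs are $\varepsilon$-exclusive. Hence $|I_\varepsilon|\le\min\{M,2m\,\mathrm{ex}_{f^\star}(\varepsilon)\}$. ∎

### A.2 Proof of Lemma 5

Choose $b_0$ with $2^{-b_0}\le\min_ew_eP_e/4$. Obtain $\mathbf Y^{b_0}$ by rounding each entry of $\mathbf P$ down to a multiple of $2^{-b_0}$. For $b=b_0,\dots,1$, we turn a matrix $\mathbf Y^b\in\mathcal M$ with entries in $2^{-b}\mathbb Z$ into a matrix $\mathbf Y^{b-1}\in\mathcal M$ with entries in $2^{-(b-1)}\mathbb Z$. The output is $\mathbf X=\mathbf Y^0$.

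**One step.** Call an edge *odd* if $2^bY^b_e$ is odd. At every user and every item, pair up the incident odd edges, leaving at most one unpaired. These pairings link the odd edges into open and closed trails. Links alternate between users and items, so closed trails have even length. We can therefore choose signs $\chi_e\in\{\pm1\}$ that are opposite on paired edges.

Let $\lambda_b=4b(b+1)$. Mark each odd edge independently with probability $w_e/\lambda_b$. Deleting the marked edges splits the trails into *segments*. Give each segment $\Gamma$ an independent uniform sign $\zeta_\Gamma$, and set

$$Y^{b-1}_e=\begin{cases}Y^b_e-2^{-b},&e\text{ marked},\\ Y^b_e+2^{-b}\zeta_\Gamma\chi_e,&e\in\Gamma,\\ Y^b_e,&e\text{ not odd}.\end{cases}$$

**Feasibility.** Odd edges have $Y^b_e\ge2^{-b}$, so the new entries are nonnegative multiples of $2^{-(b-1)}$. The changes on two paired edges cancel if neither is marked, and have nonpositive sum otherwise. A vertex with an unpaired odd edge has total weight equal to an odd multiple of $2^{-b}$. That total is at most $1-2^{-b}$, and it grows by at most $2^{-b}$. Thus $\mathbf Y^{b-1}\in\mathcal M$.

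**Marginals.** Each step satisfies

$$(1-w_e/\lambda_b)Y^b_e\le\mathbb E[Y^{b-1}_e\mid\mathbf Y^b]\le Y^b_e.$$

Since $Y_e^{b_0}\ge(1-w_e/4)P_e$ and $\sum_{b\ge1}1/\lambda_b=1/4$, the marginal bounds follow.

**Second moment.** Dropping the negative changes on marked edges gives

$$0\le\langle\mathbf D,\mathbf Y^{b-1}\rangle\le\langle\mathbf D,\mathbf Y^b\rangle+2^{-b}\sum_\Gamma\zeta_\Gamma\sum_{e\in\Gamma}\chi_eD_e.$$

Square this inequality and average over the signs. With $w(\Gamma)=\sum_{e\in\Gamma}w_e$, we get

$$\mathbb E[\langle\mathbf D,\mathbf Y^{b-1}\rangle^2\mid\mathbf Y^b]\le\langle\mathbf D,\mathbf Y^b\rangle^2+4^{-b}\,\mathbb E\Big[\sum_\Gamma w(\Gamma)\sum_{e\in\Gamma}D_e\;\Big|\;\mathbf Y^b\Big].$$

Fix an odd edge $e$, and let $e_1,e_2,\dots$ be the other edges met by following its trail in one direction. The expected weight traversed before the first mark is at most

$$\sum_lw_{e_l}\prod_{l'<l}(1-w_{e_{l'}}/\lambda_b)=\lambda_b\sum_l\mathbb P(e_l\text{ is the first marked edge})\le\lambda_b.$$

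So the segment containing $e$, taken to be empty if $e$ is marked, has expected weight at most $1+2\lambda_b\le3\lambda_b$. The second moment therefore grows by at most

$$3\lambda_b4^{-b}\sum_{e\text{ odd}}D_e\le3\lambda_b2^{-b}\langle\mathbf D,\mathbf Y^b\rangle.$$

Finally, $\mathbb E\langle\mathbf D,\mathbf Y^b\rangle\le\langle\mathbf D,\mathbf P\rangle$ and $\sum_{b\ge1}3\lambda_b2^{-b}=96$. ∎

## B Regret Upper Bound

### B.1 Proof of Lemma 8

Let $\mathbf e^f_t$ have coordinates $(\mathbf E^f_t)_{i,\pi_t(i)}$, and set

$$Z^f_t=\|\mathbf e^f_t\|_2^2,\qquad\Lambda_t(f)=\exp\Big(-\frac{Z^f_t+2\boldsymbol\eta_t^\top\mathbf e^f_t}{4\sigma^2}\Big).$$

Then $\nu_{t+1}(f)\propto\nu_t(f)\Lambda_t(f)$, and Assumption 2 gives

$$\mathbb E[\Lambda_t(f)\mid\mathcal G_t]\le\exp\big(-Z^f_t/(8\sigma^2)\big).\tag{5}$$

Since $\Lambda_t(f^\star)=1$, telescoping yields

$$\sum_t\log\sum_f\nu_t(f)\Lambda_t(f)=\log\Big(\frac1{|\mathcal F|}\sum_f\prod_t\Lambda_t(f)\Big)\ge-H.\tag{6}$$

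Using $\log z\le z-1$ and (5), we obtain

$$\mathbb E\sum_t\sum_f\nu_t(f)\big(1-e^{-Z^f_t/(8\sigma^2)}\big)\le H.\tag{7}$$

Fix $t$ and $f$, condition on $\mathcal H_t$, and write $S=S^f_t$. Let $D_e=\min\{(E^f_{t,e})^2,w_e\}$ and $Z=\langle\mathbf D,\mathbf X_t\rangle\le Z^f_t$. Since $|E^f_{t,e}|\le1$, we have $\langle\mathbf D,\mathbf P_t\rangle=S$. Lemma 5 gives $S/2\le\mathbb EZ\le S$ and $\mathbb EZ^2\le S^2+96S$.

For $S>0$, the inequality $1-e^{-z}\ge z/(1+z)$ and Cauchy–Schwarz now give

$$\begin{aligned}\mathbb E\big[1-e^{-Z^f_t/(8\sigma^2)}\big]&\ge\mathbb E\frac Z{8\sigma^2+Z}\ge\frac{(\mathbb EZ)^2}{8\sigma^2\mathbb EZ+\mathbb EZ^2}\\&\ge\frac{S}{4(104\sigma^2+S)}\ge\frac{\min\{1,S/\sigma^2\}}{420}.\end{aligned}$$

The resulting bound is trivial for $S=0$. Substituting it into (7) proves the lemma. ∎

**Approximate realizability.** Suppose $f^\star$ is $[0,1]$-valued and $\mathcal F$ only contains some $f^\circ$ with $\|f^\circ-f^\star\|_\infty\le(MT)^{-1/2}$. Then $\mathbb E\sum_t\log\Lambda_t(f^\circ)\ge-1/4$, so (6) holds in expectation with $H+1/4$ in place of $H$. The proof of Theorem 6 uses realizability nowhere else, apart from the rank of $f^\star$ in part (b). That theorem therefore extends to infinite classes through finite nets.

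### B.2 Proof of Theorem 6

Rewards lie in $[0,1]$ and $w_eP_{t,e}\le\theta$. Lemma 5 therefore gives, for both designs,

$$\mathbb E[\langle\mathbf R_t,\mathbf X_{\pi_t}\rangle\mid\mathcal H_t]\ge\langle\mathbf R_t,\mathbf P_t\rangle-MN\theta/2.\tag{8}$$

We suppress the index $t$ within a round.

**Part (a).** Let $\mathbf V$ have entries $V_e=\theta/P_e$, and fix $\mathbf Q\in\mathcal M_m$. First-order optimality in (2) gives

$$\langle\widehat{\mathbf R},\mathbf Q-\mathbf P\rangle\le MN\theta-\langle\mathbf V,\mathbf Q\rangle.\tag{9}$$

For $|z|\le1$,

$$(|z|-V_e)_+\le\min\{z^2/V_e,1\}=\min\{P_ez^2,\theta\}/\theta.$$

Consequently, every $\mathbf Q'\in\mathcal M_m$ satisfies

$$|\langle\mathbf E^f,\mathbf Q'\rangle|\le\langle\mathbf V,\mathbf Q'\rangle+S^f/(m\theta).$$

The left side is also at most $M$. Apply these bounds to $\mathbf Q$ and to $\mathbf P$, and note that $\langle\mathbf V,\mathbf P\rangle=MN\theta$. This gives

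$$\langle\mathbf E^f,\mathbf Q-\mathbf P\rangle\le\langle\mathbf V,\mathbf Q\rangle+MN\theta+2\Big(M+\frac{\sigma^2}{m\theta}\Big)\min\{1,S^f/\sigma^2\}.$$

Since $\mathbf R=\widehat{\mathbf R}+\sum_f\nu(f)\mathbf E^f$, averaging over $f$ and adding (9) proves (4). Combining (4) and (8) with Lemmas 7 and 8 yields

$$\mathbb E\,\mathrm{Reg}(T)\le TG(m)+\tfrac52MNT\theta+840\Big(M+\frac{\sigma^2}{m\theta}\Big)H.$$

The stated choice of $\theta$ gives part (a).

**Part (b).** If $\theta=1/N$, then $(r\sigma^2MNHT^2)^{1/3}\ge MT$ and there is nothing to prove. Otherwise, let $\pi^\star$ be optimal for $\mathbf R$. By (3) and the optimality of $\widehat\pi$,

$$\langle\mathbf R,\mathbf X_{\pi^\star}-\mathbf P\rangle\le MN\theta+\sum_f\nu(f)\langle\mathbf E^f,\mathbf X_{\pi^\star}-\mathbf X_{\widehat\pi}\rangle.$$

Every matching has $\|\mathbf X_\pi\|_{\rm op}=1$, and $\mathbf E^f$ has rank at most $2r$. Hence

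$$|\langle\mathbf E^f,\mathbf X_\pi\rangle|\le\|\mathbf E^f\|_*\le\sqrt{2r}\,\|\mathbf E^f\|_{\rm F}.\tag{10}$$

Moreover, $P_e\ge\theta$ implies $S^f\ge\theta\|\mathbf E^f\|_{\rm F}^2$. Use (10) when $S^f\le\sigma^2$, and the trivial bound $M$ otherwise. Jensen's inequality then gives

$$\langle\mathbf R,\mathbf X_{\pi^\star}-\mathbf P\rangle\le MN\theta+2Mu_t+2\sigma\sqrt{2ru_t/\theta}.$$

By (8), Lemma 8 and Cauchy–Schwarz,

$$\mathbb E\,\mathrm{Reg}(T)\le\tfrac32MNT\theta+CMH+C\sigma\sqrt{rHT/\theta}.$$

Substituting $\theta$ completes the proof. ∎

### B.3 Independent arrivals

**Proposition 12.** *Let Assumptions 1 and 2 hold, and let every member of $\mathcal F$ have rank at most $r$. Suppose all contexts are drawn independently of each other and of the past, users from one fixed law and items from another. Then an algorithm using one least-squares fit attains*

$$\mathbb E\,\mathrm{Reg}(T)\le M+10D,\qquad D=(r\sigma^2MNHT^2)^{1/3}.$$

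*Proof.* Play $\pi(i)=i$ for $T_0=\lceil D/M\rceil$ rounds, at cost at most $M+D$. If rounds remain, compute the least-squares fit $\widehat f\in\mathcal F$ and play its optimal matching thereafter.

Let $\|\cdot\|$ be the $L^2$ norm under the product of the two laws. By (5), independence, and $e^{-z}\le1-8z/9$ on $[0,1/8]$,

$$\mathbb E\prod_{t\le T_0}\Lambda_t(f)\le\exp\big(-MT_0\|f-f^\star\|^2/(9\sigma^2)\big).$$

The fit satisfies $\prod_{t\le T_0}\Lambda_t(\widehat f)\ge1$. Summing over $f$ therefore gives

$$\mathbb E\exp\big(MT_0\|\widehat f-f^\star\|^2/(9\sigma^2)\big)\le|\mathcal F|.$$

By Jensen's inequality, $\mathbb E\|\widehat f-f^\star\|^2\le9\sigma^2H/D$. By (10), the remaining rounds cost at most $2T\sqrt{18r\sigma^2MNH/D}\le9D$ in expectation. ∎

## C Regret Lower Bound and Minimax Rates

All lower bounds use independent $\mathcal N(0,\sigma^2)$ noise. We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the chain rule [16]. The chain rule states that $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$ equals the $\mathbb P_0$-expected sum of squared mean differences over the observed pairs, divided by $2\sigma^2$.

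### C.1 Two constructions

**Lemma 13 (Hidden niche).** *Let $q,m\ge1$ be integers with $qm\le M/8$. Let $\varepsilon\in(0,1]$ and $T\ge H\ge\log(MN)$. There is a $(q+2)\times(q+2)$ matrix $K$, with entries in $[0,\varepsilon]$ and rank at most $q+1$, and a $K$-class with $\log|\mathcal F|\le H$, on which every algorithm has worst-case expected regret at least*

$$c\min\big\{\varepsilon qmT,\ B(m)/\sqrt{\log(MN)}\big\}.$$

*Proof.* We first construct an instance lasting $\tau$ rounds.

**The market.** Put $g=qm$. Declare $M_0=g\lfloor M/(2g)\rfloor$ users *active* and $N_0=g\lfloor N/(2g)\rfloor$ items *risky*. The other items are *safe*. Then $M/4\le M_0\le M/2$ and $N/4\le N_0\le N/2$.

Split the active users and the risky items into groups of size $g$. Split each group into $q$ cells of size $m$, indexed by $\mathbb Z_q$. A *niche* $z$ is specified by a user group, an item group and a shift $s\in\mathbb Z_q$. It consists of all pairs joining cell $l$ of the user group to cell $l+s$ of the item group, for $l\in\mathbb Z_q$. The niches partition the active–risky pairs, and their number is

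$$L=qM_0N_0/g^2\in[16,MN].$$

Let $\Delta=\min\{\varepsilon,\sigma\sqrt{L/(8g\tau)}\}$. In environment $z$, active–safe pairs have mean $\Delta/2$, pairs in $z$ have mean $\Delta$, and all other pairs have mean zero. Environment $0$ is the same without a niche.

In environment $z$ there are $q+2$ user types: inactive users, active users outside the selected group, and the $q$ selected cells. There are likewise $q+2$ item types. The matrix $K$ of means between types does not depend on $z$, and its rank is at most $q+1$.

**Regret.** Suppose round $t$ uses $p_t$ active–risky pairs, of which $h_t\le\min\{g,p_t\}$ lie in $z$. The optimum is at least $\Delta(M_0+g)/2$, while the learner earns at most $\Delta(M_0-p_t)/2+\Delta h_t$. Its regret in that round is at least

$$\tfrac\Delta2\big[(g-h_t)+(p_t-h_t)\big].$$

Both brackets are nonnegative. The total regret is therefore at least $\Delta g\tau/4$ outside the event

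$$\mathcal E_z=\Big\{\sum_tp_t\le2g\tau,\ \ \sum_th_t>g\tau/2\Big\}.$$

**Information.** Stop the interaction once the learner selects a matching that would take $\sum_tp_t$ above $2g\tau$, before its rewards are seen. The stopped history determines $\mathcal E_z$. It contains at most $2g\tau$ observations from all niches together.

Averaged over $z$, we thus have $\mathbb P_0(\mathcal E_z)\le4/L\le1/4$. The divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$ between stopped histories averages to at most $\Delta^2g\tau/(\sigma^2L)\le1/8$. By Pinsker's and Jensen's inequalities, $\mathbb P_z(\mathcal E_z)$ averages to at most $1/2$. Since $Lg=M_0N_0/m$, the expected regret for a uniform niche is at least

$$\Delta g\tau/8\ge c\min\{\varepsilon g\tau,\ \sigma\sqrt{MN\tau/m}\}.$$

**Repetition.** Use $J=\lfloor H/\log(MN)\rfloor$ blocks of $\tau=\lfloor T/J\rfloor$ rounds. Each block has its own contexts and an independent uniform niche. The embeddings send each context to its type within its block. This defines a $K$-class with at most $L^J\le e^H$ members. Earlier blocks carry no information about the current niche, so the bounds add. Any leftover rounds have nonnegative regret. ∎

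**Lemma 14 (Simultaneous decisions).** *Let $M\ge8$ and $H\ge1$, and let $K$ be the $2\times2$ identity matrix. Some $K$-class with $\log|\mathcal F|\le H$ forces expected regret at least $M\min\{T,H\}/8$.*

*Proof.* Give each of the first $\min\{T,\lfloor H\rfloor\}$ rounds its own contexts and an independent uniform bit $z_t$. Pair $(i,j)$ has mean one if $i+z_t\equiv j\pmod2$, and zero otherwise. In each such round, the optimum is at least $M-1$ and the learner earns $M/2$ in expectation. ∎

### C.2 Proof of Theorem 9

Write $W=\max_{m\in[M]}\min\{A(m),B(m)\}$. If $T\le H$, then $\Psi_k$ and $\Phi_r$ lie between $MT$ and $2MT$. Both parts then follow from Lemma 14 and the trivial bound $\mathrm{Reg}(T)\le MT$. Assume from now on that $T>H$.

**Upper bound in (a).** Since $T\le A(m)\le MT$,

$$TG(m)\le2\int_0^1\min\{MT,A(m)/\varepsilon\}\,d\varepsilon\le2A(m)(1+\log M).$$

There are three cases.

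- If $A(1)\ge B(1)$, then $B(1)\le W$. Apply Theorem 6(a) with $m=1$, where $G(1)=0$.
- If $A(M)<B(M)$, then $W\ge A(M)=MT$, and the trivial bound suffices.
- Otherwise, let $m\ge2$ be the first index with $A(m)\ge B(m)$. Then $B(m)\le W$ and $A(m)\le2A(m-1)\le2W$. Apply Theorem 6(a) with this $m$.

**Lower bound in (a).** Fix $m\in[M]$ and $\varepsilon\in(0,1]$, and set

$$m'=\min\{m,\lfloor M/8\rfloor\},\qquad q=\min\{\lfloor k(\varepsilon)\rfloor-2,\ \lfloor M/(8m')\rfloor\}\ge1.$$

Then $qm'\ge\min\{M,mk(\varepsilon)\}/64$ and $B(m')\ge B(m)$. Apply Lemma 13 with $q,m',\varepsilon$.

The resulting class respects the bound $k$. By (1), exclusive users have distinct types, so the dimension is at most $q+2\le k(\varepsilon)\le k(\varepsilon')$ at every scale $\varepsilon'\le\varepsilon$. At larger scales, (1) shows that the dimension is one.

Taking the supremum over $\varepsilon$ and $m$ gives $\mathfrak R_k\ge cW/\sqrt{\log(MN)}$. The class in Lemma 14 has dimension at most two and supplies the remaining term.

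**Part (b).** For the constant function $k\equiv r$, we claim that

$$\max_{m\in[M]}\min\{MT,\,rmT,\,B(m)\}\asymp\min\big\{MT,\ (r\sigma^2MNHT^2)^{1/3},\ B(1)\big\}.\tag{11}$$

The increasing function $rmT$ and the decreasing function $B(m)$ meet at $m_0=(B(1)/(rT))^{2/3}$, where both equal $(r\sigma^2MNHT^2)^{1/3}$. This proves the upper estimate. For the lower estimate, take $m=1$ if $m_0\le1$, take $m=M$ if $m_0\ge M$, and take $m=\lceil m_0\rceil$ otherwise.

The upper bound in (b) is the best of Theorem 6(b), Theorem 6(a) with $m=1$, and $MT$. For the lower bound, use Lemma 13 with $\varepsilon=1$ and $q=\min\{r-1,\lfloor M/(8m')\rfloor\}$. This class has rank at most $r$, and $qm'\ge\min\{M,rm\}/32$. Combine (11) with Lemma 14, whose class has rank at most two. ∎

### C.3 Proof of Corollary 10

The upper-bound argument in C.2 gives $C\Psi_k(1+\log M)$ without the restrictions on $M$ and $H$.

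For $k(\varepsilon)=3s/\varepsilon$, we have $A(m)=T\min\{M,3sm\}$. The first two rows follow from Proposition 4 and (11).

For $k(\varepsilon)=(3/\varepsilon)^d$, we have $A(m)\le3MT(m/M)^{1/d}$. The third row follows from

$$\min\{A(m),B(m)\}\le A(m)^{d/(d+2)}B(m)^{2/(d+2)}\le3MT\Big(\frac{\sigma^2NH}{M^2T}\Big)^{1/(d+2)}.$$

For the bilinear model, rescale the mean to $(1+\mathbf x^\top\boldsymbol\Theta^\star\mathbf y)/2$, which has rank at most $r+1$. Matrices of rank at most $r$ and unit Frobenius norm admit a $\delta$-net of such matrices of size at most $(9/\delta)^{(d_1+d_2+1)r}$ [6, Lemma 3.1]. Discretize the norm as well and take $\delta$ of order $(MT)^{-1/2}$. This gives $H=\mathcal O(rd\log(2MT))$. Apply Theorem 6(b) with approximate realizability. ∎

## D Proof of the Dichotomy

**Part (a).** A singleton class has zero regret, so let $H=\log|\mathcal F|>0$. Set $k=\mathrm{ex}_K(\varepsilon/4)$ and

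$$m=\max\{1,\lfloor\varepsilon M/(8k)\rfloor\}\ge\varepsilon M/(16k).$$

If $m=1$, then $G(m)=0$. Otherwise $G(m)\le\varepsilon M/4+2mk\le\varepsilon M/2$. Since $N=M$,

$$C\,B(m)\le4C\sigma\sqrt{kMTH/\varepsilon}\le\varepsilon MT/2+8C^2\sigma^2kH/\varepsilon^2.$$

Theorem 6(a) gives the claim.

**Part (b): an ordered pattern.** Let $n=3\cdot2^{L-1}$ and $\delta=\min\{\varepsilon_0/24,L^{-1/2}\}$. Take a sufficiently large $\varepsilon_0$-exclusive family $(u_s,v_s)$ for $K$. By (1), its prices lie in an interval of length at most one. Round all prices and all values of $K$ down to multiples of $\delta$.

By pigeonhole, we may pass to a large subfamily with a common rounded price and a common rounded diagonal value. Color each $s<s'$ by the rounded pair $(K(u_s,v_{s'}),K(u_{s'},v_s))$. Ramsey's theorem [5] gives a monochromatic subfamily, which we index by $0,\dots,n-1$. Thus there are $\alpha,\beta,\gamma\in[0,1]$ such that $K(u_s,v_{s'})$ is within $\delta$ of

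$$\alpha\ \text{ if }s=s',\qquad\beta\ \text{ if }s<s',\qquad\gamma\ \text{ if }s>s'.$$

Reversing the order if necessary, assume $\beta\ge\gamma$. Exclusivity gives $\alpha-\beta\ge\varepsilon_0-3\delta>0$.

**The embeddings.** In every round, each side of the market contains $M/2^L$ copies of each string in $\{0,1\}^L$. A pair of distinct strings $(a,b)$ has *level* $\ell$ if they first differ in bit $\ell$. In the reference environment $0$, pair $(a,b)$ has mean $\beta$ if $a\le b$ lexicographically, and $\gamma$ otherwise.

Let $[a]_\ell$ be the integer whose binary expansion is $a$ with bit $\ell$ deleted, the first bit being the most significant. Define

$$\phi_\ell(a)=u_{3[a]_\ell+1-a_\ell},\qquad\psi_\ell(b)=v_{3[b]_\ell+2-b_\ell},\qquad f_\ell(a,b)=K(\phi_\ell(a),\psi_\ell(b)).$$

Take $\mathcal F=\{f_1,\dots,f_L\}$. These functions have two properties.

1. *Outside level $\ell$, $f_\ell$ is within $\delta$ of the reference.* If $a=b$, the user index is smaller than the item index. If $(a,b)$ has a level other than $\ell$, deleting bit $\ell$ preserves the strict order of the strings, and the two indices have that same order.
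2. *The optimum under $f_\ell$ is at least $M((\alpha+\beta)/2-\delta)$.* Match $a$ to the string obtained by flipping bit $\ell$. The two indices coincide when $a_\ell=0$, and the user index is smaller when $a_\ell=1$.

**Testing.** Let $n_\ell$ count the level-$\ell$ pairs played, so that $\sum_\ell n_\ell\le MT$. By the first property,

$$\frac1L\sum_\ell\mathrm{KL}(\mathbb P_0\|\mathbb P_\ell)\le\frac{MT(1/L+\delta^2)}{2\sigma^2}\le\frac1{32}.$$

The average total variation distance is therefore at most $1/8$, and

$$\frac1L\sum_\ell\mathbb E_\ell\,n_\ell\le MT\Big(\frac1L+\frac18\Big)\le\frac{MT}4.$$

Under $f_\ell$, the learner's total mean reward is at most $(\beta+\delta)MT+(\alpha-\beta)n_\ell$. By the second property, its expected regret, averaged over $\ell$, is at least

$$\Big(\frac{\alpha-\beta}4-2\delta\Big)MT\ge\Big(\frac{\varepsilon_0}4-3\delta\Big)MT\ge\frac{\varepsilon_0MT}8.$$

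**The equivalence.** Part (a) proves sufficiency. For necessity, suppose $\mathrm{ex}_K(\varepsilon_0)=\infty$. Take $L$ divisible by $32$, $M=\sigma^2=2^L$, $T=L/32$ and $\varepsilon=\varepsilon_0/16$. A bound of the stated form, together with part (b), would give $\varepsilon_0L/512\le2C_\varepsilon\log L$. This fails for large $L$. ∎
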